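# Learning from Informant with Anomalies: Maps of the Delayable Learning Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aschenbach, Kötzing and Seidel determined the pairwise relations between nine restrictions on learning languages from informant, for learners that converge to one exactly correct hypothesis. Six of the nine cost no learning power. They asked what happens under other convergence criteria.

We determine all pairwise relations for every criterion $\mathbf{Ex}^a_b$ with $a\in\mathbb N\cup\{*\}$ anomalies and $b\in\mathbb N_{>0}\cup\{*\}$ final hypotheses. Four maps occur, according to whether $a=0$, $a=1$, $2\le a<\infty$ or $a=*$. With a positive finite bound on the anomalies, only weak monotonicity remains free of cost. Non-U-shaped learners can always be made decisive if one anomaly is allowed, but not if two are.

For behaviorally correct learning we obtain the complete maps for $a=0$ and $a=*$. For every other $a$ we show that all nine restrictions cost learning power.

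## 1. Introduction

Inductive inference studies which collections of formal languages an algorithm can identify from growing amounts of data. In Gold's model of *learning from informant* [Gol67], the learner is eventually told of every number whether it belongs to the target language. It responds with a sequence of programs for enumerating the target.

In $\mathbf{Ex}$-learning this sequence has to settle on a correct program. More liberal criteria tolerate up to $a$ misclassified numbers, called *anomalies* [CL82, CS83], and *vacillation* between $b$ programs [Cas99]. One may also restrict how the learner proceeds, for instance by forbidding it to return to an abandoned conjecture. Such demands might seem easier to meet when errors are tolerated. The following example suggests why they can become harder.

*Example.* Allow one anomaly, and let $H$ contain none of $0,1,2$. Suppose a learner has the same final hypothesis on $H\cup\{0\}$, $H\cup\{1\}$ and $H\cup\{2\}$. The only set within distance one of all three is $H$. Hence whoever enumerates $H$ dictates the exact meaning of this hypothesis. This remains so after the learner has abandoned the hypothesis on some other input.

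### 1.1. Our Contributions

We consider conservative ($\mathbf{Conv}$), decisive and strongly decisive ($\mathbf{Dec}$, $\mathbf{SDec}$), non-U-shaped and strongly non-U-shaped ($\mathbf{NU}$, $\mathbf{SNU}$) and cautious ($\mathbf{Caut}$) learning, and three forms of monotonic learning ($\mathbf{WMon}$, $\mathbf{Mon}$, $\mathbf{SMon}$). We write $\mathbf T$ for no restriction, and call a restriction *free* if it costs no learning power.

The main theorem of [AKS18] says that, for $\mathbf{Ex}$-learning, all of these except $\mathbf{Caut}$, $\mathbf{Mon}$ and $\mathbf{SMon}$ are free, and that $\mathbf{Caut}$ and $\mathbf{Mon}$ are incomparable. Other convergence criteria are the first topic proposed there for further research. We address two questions.

1. Which restrictions are free for $\mathbf{Ex}^a_b$-learning?
2. How do the others relate to each other?

We answer the first for all $a$ and $b$. We answer the second except when $b=\infty$ and $1\le a<\infty$. The results are Theorems 4.7 and 5.4, and the first row of the table contains the theorem of [AKS18] as the case $b=1$.

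| $b$ | $a$ | free restrictions | different learning powers |
|---|---|---|---|
| $\ne\infty$ | $0$ | all but Caut, Mon, SMon | 4 |
| $\ne\infty$ | $1$ | WMon | 7 |
| $\ne\infty$ | $2,3,\dots$ | WMon | 8 |
| any | $*$ | all but Mon, SMon | 3 |
| $\infty$ | $0$ | WMon, NU, Dec | 5 |
| $\infty$ | $1,2,\dots$ | none | not determined |

```
              T = WMon
             /    |    \
           NU     |     \
            |     |      \
           Dec   Caut    Mon
          /   \   |     /
  SNU = SDec   \  |    /
        |        SMon
      Conv
```

*Figure 1. The map for $2\le a<\infty$ and $b\neq\infty$. Learning power increases strictly upwards along each line. For $a=1$ the only change is that NU and Dec coincide.*

### 1.2. Connections to Prior Research

Maps of this kind were developed for learning from positive data in [KP16]. In that setting decisiveness is restrictive already without anomalies [BCM+08]. For informants, the closest work after [AKS18] is Mohrin's study of behaviorally correct learning without anomalies [Moh25]. It treats variants of monotonicity and cautiousness and shows that $\mathbf{WMon}$ is free. Our Proposition 5.1 adds decisiveness to this. Iterative learners are studied in [KKS20], and anomalies for indexable families in [LGZ05].

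Several of our tools have precedents. Taking unions of hypotheses to remove vacillation follows [CS83, AKS18]. Making an unwanted hypothesis recognizably wrong is known as *poisoning*; see [AKS18, Moh25]. Lemma 3.4 extends a device from [AKS18], which enumerates only data that cause no mind change. Our diagonalizations build on locking arguments [BB75], on the constructions for the anomaly hierarchies [CS83] and on the finite injury method. As in [CK10], a separating collection consists of everything that one particular learner learns.

### 1.3. Outline

Section 2 fixes the setting and Section 3 contains the simulations. Section 4 provides the separations and ends with the main theorem. Section 5 treats behaviorally correct learning.

## 2. Informant Learning

A *language* is a recursively enumerable (r.e.) subset of $\mathbb N$, and $W_p$ is the language with index $p$. For an r.e. set $X$, we write $X^u$ for the finite part enumerated within $u$ steps. We write $X=^aY$ if the symmetric difference $X\triangle Y$ has at most $a$ elements, and $X=^*Y$ if it is finite.

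We identify a set $X$ with its characteristic sequence. Its first $t$ bits form the string $X[t]$, and $\sqsubseteq$ is the prefix relation. For a binary string $\sigma$, the sets $\mathrm{pos}(\sigma)$ and $\mathrm{neg}(\sigma)$ consist of the positions of its ones and zeros. Overwriting $X$ by $\sigma$ gives
$$\sigma*X=\mathrm{pos}(\sigma)\cup\{x\in X\mid x\ge|\sigma|\}.$$

### 2.1. Learning Success Criteria

An *informant* for $L$ lists all numbers in some order, each labeled by its membership in $L$. By Fact 2.2(i) it suffices to consider the *canonical* informant, which lists them in increasing order. So a *learner* is a partial computable map $M$ from binary strings to indices. On $L$ it must produce all hypotheses $h_t=M(L[t])$. A hypothesis is *exact* if it is an index for $L$.

**Definition 2.1.** $M$ *$\mathbf{Ex}^a_b$-learns* $L$ if, for some $t_0$, the set $\{h_t\mid t\ge t_0\}$ has at most $b$ elements and each of them satisfies $W_{h_t}=^aL$. Here $b=*$ means finitely many, and $b=\infty$ imposes no bound. We omit $a=0$ and $b=1$, and write $\mathbf{Bc}^a$ for $\mathbf{Ex}^a_\infty$. The restrictions require the following for all $r\le s\le t$.

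| restriction | requirement |
|---|---|
| $\mathbf{Conv}$ | $L[t]\sqsubseteq W_{h_s}\Rightarrow h_s=h_t$ |
| $\mathbf{WMon}$ | $L[t]\sqsubseteq W_{h_s}\Rightarrow W_{h_s}\subseteq W_{h_t}$ |
| $\mathbf{Mon}$ | $W_{h_s}\cap L\subseteq W_{h_t}$ |
| $\mathbf{SMon}$ | $W_{h_s}\subseteq W_{h_t}$ |
| $\mathbf{Caut}$ | not $W_{h_t}\subsetneq W_{h_s}$ |
| $\mathbf{Dec}$ | $W_{h_r}=W_{h_t}\Rightarrow W_{h_r}=W_{h_s}$ |
| $\mathbf{SDec}$ | $W_{h_r}=W_{h_t}\Rightarrow h_r=h_s$ |
| $\mathbf{NU}$ | $W_{h_r}=W_{h_t}=L\Rightarrow W_{h_s}=L$ |
| $\mathbf{SNU}$ | $W_{h_r}=W_{h_t}=L\Rightarrow h_r=h_s$ |

Let $\beta$ be a conjunction of restrictions and one convergence criterion. Then $[\beta]$, written $[\mathbf{Inf}\beta]$ in [AKS18], is the set of collections $\mathcal L$ for which some learner satisfies $\beta$ on every $L\in\mathcal L$.

The definitions give the following implications.

- $\mathbf{Conv}$ implies $\mathbf{SNU}$ and $\mathbf{WMon}$.
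- $\mathbf{SDec}$ implies $\mathbf{SNU}$ and $\mathbf{Dec}$, and each of these implies $\mathbf{NU}$.
- $\mathbf{SMon}$ implies $\mathbf{Caut}$, $\mathbf{Dec}$, $\mathbf{Mon}$ and $\mathbf{WMon}$.

### 2.2. Known Results and Conventions

**Fact 2.2** ([AKS18]).

(i) For each $\beta$ as above, learning from all informants is equivalent to learning from canonical informants, and learners may be assumed total.

(ii) $[\mathbf{Ex}]=[\mathbf{Conv\,SDec\,Ex}]$.

(iii) $[\mathbf{Mon\,Ex}]\not\subseteq[\mathbf{Caut\,Bc}]$, $[\mathbf{Caut\,Ex}]\not\subseteq[\mathbf{Mon\,Bc}]$ and $[\mathbf{SMon\,Bc}]\not\subseteq[\mathbf{Ex}]$.

We often describe a learner as a process that reads at most one bit per step and issues hypotheses from time to time. Its value on $L[t]$ is the last hypothesis issued within $t$ steps. The initial hypothesis is $\emptyset$ unless stated otherwise. To conjecture a set means to issue the index which the s-m-n theorem provides for its description.

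## 3. Simulations

In this section $M$ is total and $h_t=M(L[t])$.

### 3.1. Certificates and Weakly Monotonic Learning

A *certificate* is a triple $c=(n,u,F)$ of two numbers and a finite set of indices. Given $L$, let
$$V_c=L[n]*\bigcup_{i\in F}W_i.$$
We call $c$ *sound* if $h_t\in F$ for all $t\ge n$ and $W_i\setminus L\subseteq[0,n)$ for all $i\in F$. We call it *sharp* if, in addition, $W_i[n]=W_i^u[n]\ne L[n]$ for all $i\in F$. If either property fails, a process reading $L$ can discover this in finite time.

**Lemma 3.1.** *Let $M$ $\mathbf{Ex}^a_*$-learn $L$.*

*(i) A sound certificate exists. Every sound $c$ satisfies $V_c\subseteq L$ and $V_c=^aL$.*

*(ii) Let $1\le a<\infty$. Every sharp $c$ satisfies $V_c=^{a-1}L$. If $h_t$ is exact for only finitely many $t$, then a sharp certificate exists.*

*Proof.* If $c$ is sound, then $V_c\subseteq L$, and $F$ contains an index $i$ that is output infinitely often. So $W_i=^aL$, and every error of $V_c$ is an error of $W_i$ at a position $\ge n$. If $c$ is sharp, $W_i$ has a further error below $n$.

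For existence, let $F$ consist of the indices output infinitely often. Choose $n$ beyond all their errors and beyond the last occurrence of any other index, and then choose $u$ large. ∎

**Proposition 3.2.** *For all $a\in\mathbb N\cup\{*\}$ we have $[\mathbf{Ex}^a_*]=[\mathbf{WMon\,Ex}^a]$.*

*Proof.* Run through the certificates, conjecturing $V_c$ until $c$ turns out not to be sound. The resulting hypotheses $g_t$ converge to an index for a subset of $L$ with at most $a$ errors.

At time $t$, the new learner conjectures the union of those $W_{g_s}$, $s\le t$, for which $W^t_{g_s}\cap\mathrm{neg}(L[t])=\emptyset$. Its index depends only on the set of indices selected. This set converges. Its limit contains the final $g_t$ and contains only indices for subsets of $L$. Hence $L$ is $\mathbf{Ex}^a$-learned. If an earlier union extends $L[t]$, all its constituents are still selected at time $t$, which gives $\mathbf{WMon}$. ∎

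### 3.2. Spending an Additional Anomaly

**Proposition 3.3.** *We have $[\mathbf{Ex}^a]\subseteq[\mathbf{Caut\,Conv\,SDec\,Ex}^{a+1}]$, where $*+1=*$. Moreover, $[\mathbf{Bc}^*]=[\mathbf{Caut\,Conv\,SDec\,Bc}^*]$.*

*Proof.* Starting with $t=0$, conjecture $\mathrm{pos}(L[t])$ until two further elements $x'<x$ of $L$ have been read. Then conjecture $(L[x]0)*W_{h_x}$ until some $t>x$ with $h_t\neq h_x$ is found. Repeat with this $t$.

Since $M$ converges, so does this process. Its last hypothesis has at most one error if it is of the first kind, and at most $a+1$ errors otherwise. Every abandoned hypothesis omits a positive datum that has already been read and that all later hypotheses contain. This gives the three restrictions.

For $\mathbf{Bc}^*$, let $x=\min L$. Conjecture $\emptyset$ up to time $x+1$, and forever if $L=\emptyset$. At each later time $t$ conjecture $(W_{h_t}\cup[0,t))\setminus\{x,t\}$. Every hypothesis omits $x$, and no new hypothesis is contained in an earlier one. ∎

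### 3.3. Non-U-Shaped and Decisive Learning

The next lemma forms a union only when one of several conditions permits it.

**Lemma 3.4.** *Let $A_1,\dots,A_m$ be r.e. sets that extend a string $\pi$, and let $U$ be their union. Let $S$ be a decidable set of strings closed under prefixes. One can uniformly enumerate a set $G$ with $\pi\sqsubseteq G\subseteq U$ such that:*

*(i) if $U$ is one of the $A_i$, or all prefixes of $U$ lie in $S$, then $G=U$;*

*(ii) otherwise $G$ is finite and is contained in no $A_i$.*

*Proof.* Enumerate $U$ with $U^0=\mathrm{pos}(\pi)$. Call $s$ *approved* if $U^s\subseteq A_i$ for some $i$, or $U^u[s]\in S$ for some $u\ge s$. Let $G$ be the union of the $U^{s+1}$ with $s$ approved. Approval is an r.e. condition, and $0$ is approved.

In case (i), every $s$ is approved. In case (ii), large $s$ fail the first condition. They also fail the second, because $U^u$ settles on a prefix of $U$ outside $S$. So $G$ is finite. For each $i$, the largest $s$ with $U^s\subseteq A_i$ is approved, and hence $G\not\subseteq A_i$. ∎

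**Proposition 3.5.**

*(S) For $1\le a<\infty$ we have $[\mathbf{SNU\,Ex}^a_*]=[\mathbf{SDec\,Ex}^a]$.*

*(N) We have $[\mathbf{NU\,Ex}^1_*]=[\mathbf{Dec\,Ex}^1]$.*

*Proof.* Let $M$ witness membership in the left-hand side, and let $L$ be one of the languages to be learned. In case (N) put $a=1$. The new learner alternates between two kinds of attempt. A *marked* attempt spends an anomaly to make its hypothesis new. A *faithful* attempt follows $M$.

*Poisoning.* The learner conjectures $\mathbb N$ until it finds the least $y\notin L$. We may assume that $y$ exists. Every later hypothesis is specified by an r.e. set $G$ with $y\notin G$ and by an r.e. event. The $j$-th hypothesis enumerates $G$ while waiting for the event. If the event occurs, it stops doing so and enumerates $y$ and the column $\{\langle j,x\rangle\mid x\in\mathbb N\}$. We then call it *poisoned*.

A poisoned hypothesis contains $y$ and is a finite variant of its own column. So it describes a different set from every other hypothesis of the run.

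Let $\pi$ be a string and $\mathcal G$ a finite set of indices. The *alarm* for $(\pi,\mathcal G)$, set at step $s$, is the event that $\pi\sqsubseteq W_g^u$ for some $g\in\mathcal G$ and $u\ge s$. If it never goes off, no $W_g$ with $g\in\mathcal G$ extends $\pi$.

*A marked attempt for an r.e. set $V$.* Let $\mathcal G$ consist of the hypotheses issued before the attempt. For each *mark* $z$ with $y<z\le y+|\mathcal G|+1$, let $\pi_z$ be $L[z+1]$ with its last bit flipped. These $|\mathcal G|+1$ strings are pairwise incomparable. So at the current step $s$, some $\pi_z$ is a prefix of no $W_g^s$ with $g\in\mathcal G$.

Set the alarm for $(\pi_z,\mathcal G)$ and issue $\pi_z*V$, to be poisoned by this alarm. Whenever the current alarm goes off, choose again. The sets $W_g^s$ settle on the finitely many relevant positions. So if the attempt runs forever, it converges to an unpoisoned hypothesis with at most one more error than $V$.

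*A faithful attempt at $x\in L$.* Here $x$ will exceed $y$ and all earlier marks. Put $\pi=L[x]$. Let $\mathcal G'$ consist of the hypotheses of those earlier faithful attempts that were not ended by their alarm. Set the alarm for $(\pi,\mathcal G')$.

For an r.e. set $A$, define the r.e. set
$$\widehat A=\begin{cases}(\pi1)*A,&\text{if }\mathrm{pos}(\pi1)\subseteq A;\\(\pi0)*A,&\text{otherwise.}\end{cases}$$
If $A\cap\mathrm{neg}(\pi)=\emptyset$, then
$$|\widehat A\triangle L|\le|A\triangle L|,\qquad \widehat A=L\iff A=L,\qquad \widehat A\subseteq L\iff A\subseteq L.\tag{1}$$

Let $i_0,i_1,\dots$ be the distinct members of $h_x,h_{x+1},\dots$ in order of first appearance, and put $A_k=W_{i_k}$. The attempt issues sets $G_k$. The hypothesis for $G_k$ is poisoned if the alarm goes off or one of $A_0,\dots,A_k$ meets $\mathrm{neg}(\pi)$. The attempt ends when its alarm goes off, or as specified below.

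- In case (S), issue only $G_0=\widehat A_0$. End when $i_1$ appears or $A_0$ is seen to meet $\mathrm{neg}(\pi)$.
- In case (N), issue $G_k$ when $i_k$ appears. Obtain it by applying Lemma 3.4 to $\widehat A_0,\dots,\widehat A_k,G_0,\dots,G_{k-1}$ and
$$S_k=\{\tau\mid M(\tau[t])\in\{i_0,\dots,i_k\}\text{ whenever }x\le t\le|\tau|\}.$$
The union of this list is $U_k=\widehat A_0\cup\dots\cup\widehat A_k$. End when some $A_k$ is seen to contain a number outside $L$.

*The learner.* For $j=0,1,2,\dots$, perform the following three steps.

1. Run a marked attempt for $V_c$, where $c$ is the $j$-th certificate. End it when $c$ turns out not to be sharp.
2. Fix $n>j$ beyond all marks available up to and including this step. Run a marked attempt for $\mathrm{pos}(L[n])$. End it when some $x\in L$ with $x\ge n$ is found.
3. Run a faithful attempt at $x$.

*Decisiveness.* We need only compare unpoisoned hypotheses. One from a marked attempt differs from all earlier ones, by its alarm. One from a faithful attempt extends $L[x]$. It therefore differs from $\mathbb N$, from the earlier marked hypotheses and, by its alarm, from those of earlier faithful attempts. In case (S), all issued hypotheses thus describe different sets, which gives $\mathbf{SDec}$.

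In case (N) it remains to look inside one faithful attempt. Its unpoisoned hypotheses form an initial segment. Suppose $G_r=G_t$ with $r<t$. Then alternative (ii) of Lemma 3.4 cannot apply to $G_t$, so $U_t=G_t=G_r\subseteq U_r$. For $r<s\le t$ this gives $U_s=G_r$, and so $G_s=G_r$ by alternative (i).

*An attempt that never ends is successful.* In step 1 this follows from Lemma 3.1(ii). In step 2 we have $L=\mathrm{pos}(L[n])$, so the final hypothesis has one error. In step 3 nothing is poisoned. In case (S), $M$ converges to $i_0$ and (1) applies.

In case (N), let $i_k$ be the last new index. All $A_l$ are subsets of $L$, and by (1) some $\widehat A_l$ omits at most one element of $L$. Hence $U_k=\widehat A_l$ or $U_k=L$. This is the step that needs $a=1$. All prefixes of $L$ lie in $S_k$, so in both cases $G_k=U_k=^1L$.

*Some attempt never ends.* Suppose that all attempts end. Then $L$ is infinite and has no sharp certificate. By Lemma 3.1, $h_t$ is exact infinitely often. So all hypotheses of $M$ from the first exact one, $h_{t_0}$, onwards are exact. In case (S) they all equal $h_{t_0}$.

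We claim that no faithful attempt issues an exact hypothesis. Suppose one does. Then its alarm never goes off. For the least $k$ with $G_k=L$, none of $A_0,\dots,A_k$ meets $\mathrm{neg}(\pi)$.

- In case (S), (1) gives $A_0=L$, so $i_1$ never appears.
- In case (N), $G_k$ is infinite, so Lemma 3.4 gives $U_k=L$, and $A_0,\dots,A_k\subseteq L$ by (1). By minimality of $k$, either $\widehat A_l=L$ for some $l\le k$, or all prefixes of $L$ lie in $S_k$. In the first case $A_l$ and all later sets $A_{l'}$ equal $L$. In the second case $i_{k+1}$ never appears.

In every case the attempt never ends. This proves the claim.

A faithful attempt at $x\ge t_0$ can be ended only by its alarm. So $\mathcal G'$ is eventually a fixed finite set, and by the claim its members are inexact. For all sufficiently large $x$ and $u$, no $W^u_g$ with $g\in\mathcal G'$ extends $L[x]$. A sufficiently late faithful attempt therefore never ends, a contradiction. ∎

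## 4. Relations between the Learning Success Criteria

Throughout Sections 4.1–4.3 we have $1\le a<\infty$, and $N$ is a total learner.

### 4.1. Forcing Exact Hypotheses

We begin with the general form of the introductory example.

**Lemma 4.1.** *Let $F$ be a finite set of indices and $d\in\{a,a-1\}$. Let $3|F|+1$ pairwise disjoint $d$-element sets, called blocks, be disjoint from $H$. Suppose that for every block $E$ some $g\in F$ satisfies $W_g=^aH\cup E$. Then one of these $g$ satisfies $W_g=^{a-d}H$.*

*Proof.* Some $g$ serves four blocks. Put $D=W_g\triangle H$. For each of these blocks, $|D|+d-2|D\cap E|\le a$. Summing over the four gives $|D|\le2(a-d)\le2$. So $D$ misses one of them, and the inequality for that block gives $|D|\le a-d$. ∎

Let $\sigma$ be a string, and let $(X_\rho)$ be a uniformly r.e. family with $\rho\sqsubseteq X_\rho$ for all strings $\rho$. We enumerate a set $H=\mathrm{Pin}(\sigma;X)$ in rounds, starting with $\sigma_0=\sigma$.

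In round $n$, let $F_n=\{N(\tau)\mid\sigma\sqsubseteq\tau\sqsubseteq\sigma_n\}$. Append $3|F_n|+1$ blocks of $a$ zeros to $\sigma_n$, and call the resulting string $\rho$ an *exit*. For $u=0,1,\dots$, put $X_\rho^u$ into $H$, where $X^0_\rho=\mathrm{pos}(\rho)$. Test whether
$$N\big((X_\rho^u\cup E)[t]\big)\notin F_n$$
for some block $E$ and some $t$ with $|\sigma_n|\le t\le u$. If so, let $\sigma_{n+1}$ be a prefix of $X^u_\rho\cup E$ longer than every number mentioned so far, and begin the next round.

The exits form an r.e. set of pairwise incomparable strings. If there is a last exit $\rho$, then $H=X_\rho$. Otherwise $H$ is the union of the sets $\mathrm{pos}(\rho)$ over all exits. Only a last exit can be a prefix of $H$. We associate with the construction the collection
$$\mathcal K(H)=\{L\mid\sigma\sqsubseteq L,\ H\subseteq L,\ |L\setminus H|\le a,\ \text{no exit is a prefix of }L\}.$$
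When $X_\rho=\mathrm{pos}(\rho)$ for all $\rho$, we write $\mathrm{Pin}(\sigma)$.

**Lemma 4.2.** *Suppose $N$ $\mathbf{Ex}^a_*$-learns $\mathcal K(H)$. Then there is a last exit $\rho$, and $W_{N(\tau)}=H=X_\rho$ for some $\tau$ with $\sigma\sqsubseteq\tau\sqsubseteq\rho$. If $N$ never returns to an abandoned index, one can take $\tau=\rho[|\rho|-a]$.*

*Proof.* If there were infinitely many rounds, then $H\in\mathcal K(H)$ and $N$ would output infinitely many indices on $H$. So there is a last round $n$.

For each of its blocks $E$ we have $H\cup E\in\mathcal K(H)$. From $\sigma$ onwards, $N$ outputs only members of $F_n$ on $H\cup E$, since otherwise the test would eventually succeed. Lemma 4.1 now gives an index for $H$ in $F_n$.

If $N$ never returns to an abandoned index, it is constant from $\sigma_n$ onwards on each $H\cup E$. The index obtained is then $N(\sigma_n)$. For the last block $E$, the string $\rho[|\rho|-a]$ is a prefix of $H\cup E$, so $N$ outputs this index there. ∎

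We also need to force exact hypotheses for all one-point deletions of a set at once.

**Lemma 4.3.** *Uniformly in $N$ and a string $\gamma$, one can enumerate a set $U_\gamma\sqsupseteq\gamma11$ with the following property. Suppose $N$ $\mathbf{Ex}^a_*$-learns*
$$\mathcal K_\gamma=\{L\mid\gamma\sqsubseteq L,\ |U_\gamma\setminus L|\le1,\ |L\setminus U_\gamma|\le a\}.$$
*Then for every $V\in\mathcal K_\gamma$ with $V\subseteq U_\gamma$ there is a $\tau$ with $\gamma\sqsubseteq\tau\sqsubseteq V$ and $W_{N(\tau)}=V$.*

*Proof.* Let $D_0=\emptyset$ and $D_{k+1}=\{|\gamma|+k\}$. Start with $U=\mathrm{pos}(\gamma11)$. To *appoint* $k$, choose $l_k$ beyond $D_k$ and beyond all numbers mentioned so far. With the current $U$, put
$$F_k=\{N((U\setminus D_k)[t])\mid|\gamma|\le t\le l_k\},$$
and reserve $3|F_k|+1$ disjoint $a$-element blocks above $l_k$.

At stage $u$, look for the least appointed $k$ such that $N(((U\setminus D_k)\cup E)[t])\notin F_k$ for one of its blocks $E$ and some $t\in[l_k,u]$. If there is one, then $k$ *acts*: put $E$ into $U$, cancel the appointments of all $k'\ge k$, and appoint $k$ again. Otherwise appoint the least number that is not appointed. Let $U_\gamma$ be the set enumerated.

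Suppose some $k$ acts infinitely often, and take the least such $k$. Once the smaller numbers have stopped acting, each segment $U[l_k]$ is permanent. So $N$ outputs infinitely many indices on $U_\gamma\setminus D_k\in\mathcal K_\gamma$, which is impossible.

Hence every $k$ receives a final appointment, whose blocks stay outside $U_\gamma$. For each of these blocks $E$, the language $(U_\gamma\setminus D_k)\cup E$ lies in $\mathcal K_\gamma$. From $\gamma$ onwards, $N$ outputs only members of $F_k$ on it. Apply Lemma 4.1. ∎

Finally, we can force a hypothesis to contain a number that has not yet been labeled. Given a string $\alpha$, search for $k$ and $y\ge|\alpha|+k$ with $y\in W_{N(\alpha1^k)}$. If the search succeeds at step $u$, put $\alpha^+=\alpha1^k$ and $y_\alpha=y$. Let $\alpha^*$ be the extension of $\alpha$ of length $|\alpha|+u+y+2$ whose only new zero is at $y$. Thus $\alpha^+\sqsubseteq\alpha^*$, and $\alpha^*$ ends in $1$. The search succeeds whenever $N$ learns $\alpha1^\infty$ with finitely many anomalies.

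### 4.2. Separations for Every Positive Bound

To prove $[\delta\,\mathbf{Ex}^a]\not\subseteq[\delta'\,\mathbf{Ex}^a_*]$ we use the following **scheme**. Uniformly in a program $e$ for $N$, we specify a family $(X_\alpha)$ and put $P=\mathrm{Pin}(0^e1;X)$. If program $e$ is not total, the enumerations may stall, which is harmless.

A single learner $M$ conjectures $\emptyset$ until it has read some prefix $0^e1$, and then conjectures the corresponding $P$. If it discovers that an exit $\alpha$ of $P$ is a prefix of its input, it continues in a way specified in each proof. Let $\mathcal L$ consist of all languages on which $M$ satisfies $\delta$ and $\mathbf{Ex}^a$.

Suppose a total $N$ with program $e$ satisfies $\delta'$ and $\mathbf{Ex}^a_*$ on $\mathcal L$. On $\mathcal K(P)$, the learner $M$ issues only $\emptyset$ and $P$, and so obeys all nine restrictions. Thus $\mathcal K(P)\subseteq\mathcal L$, and Lemma 4.2 gives:

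> (2) There is a last exit $\alpha$, we have $P=X_\alpha$, and $N$ outputs an index for $P$ on a prefix of $\alpha$.

The definitions below are made for every $\alpha$. The verifications concern the $\alpha$ in (2).

**Proposition 4.4.** *For $1\le a<\infty$:*

*(i) $[\mathbf{SDec\,Ex}^a]\not\subseteq[\mathbf{Conv\,Ex}^a_*]$;*

*(ii) $[\mathbf{Conv\,Mon\,Ex}^a]\not\subseteq[\mathbf{Caut\,Ex}^a_*]$;*

*(iii) $[\mathbf{SMon\,Ex}^a]\not\subseteq[\mathbf{SNU\,Ex}^a_*]$;*

*(iv) neither $[\mathbf{Mon\,Ex}^a]$ nor $[\mathbf{Caut\,Ex}^a]$ is contained in $[\mathbf{NU\,Ex}^a_*]$.*

*Proof.* (i) Let $X_\alpha=\mathrm{pos}(\alpha^+)$ if $\alpha^+$ exists, and $X_\alpha=\mathrm{pos}(\alpha)$ otherwise. After $\alpha$, let $M$ conjecture $\alpha1^\infty$.

On $\alpha1^\infty$, the learner $M$ issues three different sets. So this language is in $\mathcal L$, and $\alpha^+$ exists. The index from (2) is consistent with $\alpha^+$. But $N(\alpha^+)$ enumerates $y_\alpha\notin P$ and is therefore a different index. So $N$ is not conservative on $\alpha1^\infty$.

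(ii) Let $R=\mathrm{Pin}(\alpha0)$ and $X_\alpha=R\cup\{|\alpha|\}$. After $\alpha0$, let $M$ conjecture $R$.

On $\mathcal K(R)\cup\{R\}$, the learner $M$ is successful, conservative and monotonic. By (2) and Lemma 4.2, on $R$ the learner $N$ conjectures first $P$ and later $R\subsetneq P$.

(iii) By Proposition 3.5 we may assume that $N$ is a strongly decisive $\mathbf{Ex}^a$-learner. By padding its hypotheses with the number of mind changes so far, we may also assume that it never returns to an abandoned index. Put $g=N(\alpha[|\alpha|-a])$, and search for the least $k$ with $N(\alpha1^k)\ne g$.

If there is none, let $X_\alpha=\mathrm{pos}(\alpha)$ and $R=\alpha1^\infty$. Otherwise let $X_\alpha=R=\mathrm{Pin}(\alpha1^k)$. Both sets are uniformly r.e. After $\alpha$, let $M$ conjecture $R$. This is strongly monotonic, as $P\subseteq R$.

By Lemma 4.2, $W_g=P$. If $k$ did not exist, $N$ would converge on $\alpha1^\infty\in\mathcal L$ to an index for a finite set. So $k$ exists, $P=R$, and $\mathcal K(R)\cup\{R\}\subseteq\mathcal L$. On $R$, the learner $N$ abandons the exact index $g$ by the time it has read $\alpha1^k$. By Lemma 4.2 it outputs an exact index there or later. This violates $\mathbf{SNU}$.

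(iv) If $\alpha^*$ does not exist, let $X_\alpha=\mathrm{pos}(\alpha)$ and $Q=\alpha1^\infty$. Otherwise let $X_\alpha=R=\mathrm{Pin}(\alpha^*)$, let $z=|\alpha^*|-1$, and put
$$Q=\begin{cases}R\cup\{y_\alpha\},&\text{for }\mathbf{Mon};\\ \mathrm{pos}(\alpha)\cup[\,|\alpha|,z),&\text{for }\mathbf{Caut}.\end{cases}$$
The set $Q$ is uniformly r.e., because it can enumerate $|\alpha|+u$ at step $u$ of the search for $\alpha^*$. Let $M$ conjecture $Q$ after $\alpha$, and $R$ after $\alpha^*$.

If $\alpha^*$ did not exist, then $\alpha1^\infty\in\mathcal L$ and the search would succeed. So it exists. On $L\in\mathcal K(R)\cup\{R\}$, the learner $M$ issues $\emptyset,R,Q,R$. In the first version $Q\cap L=R$, so $M$ is monotonic. In the second, $y_\alpha\in Q\setminus R$ and $z\in R\setminus Q$, so $M$ is cautious.

On $R$, the learner $N$ is exact on a prefix of $\alpha$, inexact on $\alpha^+$, and by Lemma 4.2 exact again later. This violates $\mathbf{NU}$. ∎

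### 4.3. The Second Anomaly

We now show that Proposition 3.5(N) fails for every larger finite bound. Decisiveness will force the opponent to repair an error of $M$. The repaired hypothesis is then turned into the beginning of a U-shape.

**Proposition 4.5.** *For $2\le a<\infty$ we have $[\mathbf{NU\,Ex}^a]\not\subseteq[\mathbf{Dec\,Ex}^a_*]$.*

*Proof.* We use the scheme. Let $Y_\rho=\mathrm{pos}(\rho^*)$ if $\rho^*$ exists, and $Y_\rho=\mathrm{pos}(\rho)$ otherwise. For each string $\beta$ put $R_\beta=\mathrm{Pin}(\beta;Y)$.

*Construction.* We enumerate $X_\alpha$ and an auxiliary set $H$ in rounds, with one step counter $u$ for the whole construction. Round $n$ starts with a string $\sigma_n$, where $\sigma_0=\alpha$, and first fills both sets up to $\mathrm{pos}(\sigma_n)$.

Let $F_n=\{N(\tau)\mid\alpha\sqsubseteq\tau\sqsubseteq\sigma_n\}$. Append $3|F_n|+1$ blocks of $a-1$ zeros to $\sigma_n$, and call the result $\beta$ a *gate*. The blocks are nonempty because $a\ge2$.

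*Phase 1.* Run the construction of $R_\beta$ and copy it into $X_\alpha$. For each of its exits $\rho$, put $\mathrm{pos}(\rho)$ into $H$. The phase ends when, for the currently latest exit $\rho$, the string $\rho^*$ has been found and
$$W_g^u=\mathrm{pos}(\rho^*)\quad\text{for all }g\in F_n.$$
At that point fill $X_\alpha$ up to $\mathrm{pos}(\rho^*)$. Let $z=|\rho^*|-1$, and note that $z\notin H$.

*Phase 2.* Let $U=U_{\rho^*}$ be the set from Lemma 4.3, with $\mathrm{pos}(\rho^*11)$ enumerated at once. Copy $U\setminus\{z\}$ into $H$, and leave $X_\alpha$ unchanged. The round ends when, for some block $E$ of the gate,

- (a) $N((U^u\cup E)[t])\notin F_n$ for some $t$ with $|\sigma_n|\le t\le u$, or
- (b) $W^u_g\not\subseteq U^u\cup E$ for some $g\in F_n$.

Then let $\sigma_{n+1}$ be a prefix of $U^u\cup E$ longer than every number mentioned so far. This makes the gates pairwise incomparable.

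*The learner.* After $\alpha$, the learner $M$ conjectures $H$. It then makes the following changes in order, as far as they apply.

1. On finding that a gate $\beta$ is a prefix of the input, it conjectures $R_\beta$.
2. On finding that an exit $\rho$ of $R_\beta$ is a prefix, it conjectures $\rho1^\infty$.
3. On finding that $\rho^*$ is a prefix, it conjectures $U_{\rho^*}$.
4. On finding a first $w\in U_{\rho^*}$ outside the input language, it conjectures $U_{\rho^*}\setminus\{w\}$.

Recall that $P=X_\alpha$. There are three possible outcomes.

*Case 1: there are infinitely many rounds.* Then $P=H$ is the set extending all $\sigma_n$. No gate is a prefix of it, so it lies in $\mathcal L$. If a round ends by (b), some $g\in F_n\subseteq F_{n+1}$ has enumerated an element of $\mathrm{neg}(\sigma_{n+1})$, and the next Phase 1 never ends. Thus every round ends by (a). So $N$ outputs infinitely many indices on $H$, a contradiction.

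*Case 2: Phase 1 of round $n$ never ends.* Write $R=R_\beta$. Then $H\subseteq R=P$. On $L\in\mathcal K(R)$, the learner $M$ issues $\emptyset,R,H,R$. If $L\ne R$, none of these is exact. If $L=R$, then $R$ has no last exit, and hence $H=R$. So $\mathcal K(R)\subseteq\mathcal L$.

By Lemma 4.2, $R$ has a last exit $\rho$, and $N$ conjectures the finite set $R=Y_\rho$ somewhere between $\beta$ and $\rho$. On $\rho1^\infty$ only the last hypothesis of $M$ is exact. So $\rho1^\infty\in\mathcal L$, and $\rho^*$ exists.

On this language $N$ is decisive. It conjectures $R$ on a prefix of $\alpha$, by (2), and again on an extension of $\beta$. Therefore $W_g=R=\mathrm{pos}(\rho^*)$ for all $g\in F_n$. So Phase 1 ends, a contradiction.

*Case 3: Phase 2 of round $n$ never ends.* Now $P=\mathrm{pos}(\rho^*)$ and $H=U\setminus\{z\}$. For each block $E$, no gate is a prefix of $U\cup E$. On this language $M$ issues $\emptyset,P,H$. None of these is exact, and the last has $1+(a-1)$ errors. So $U\cup E\in\mathcal L$.

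Since (a) never occurs, Lemma 4.1 gives $g\in F_n$ with $V:=W_g=^1U$. Since (b) never occurs and the blocks are disjoint, $V\subseteq U$. Since Phase 1 ended, $\mathrm{pos}(\rho^*)\subseteq V$. Thus $V\in\mathcal K_{\rho^*}$.

Next we check that $\mathcal K_{\rho^*}\subseteq\mathcal L$. On $L\in\mathcal K_{\rho^*}$, the learner $M$ issues
$$\emptyset,\quad P,\quad H,\quad R_\beta,\quad\rho1^\infty,\quad U,\quad\text{and possibly }U\setminus\{w\}.$$
The last hypothesis has at most $a$ errors. All earlier ones are inexact, for the following reasons.

- $L$ contains one of the two positions following $\rho^*$, so it is neither $\emptyset$ nor $P$.
- $H$ omits $z\in L$.
- $R_\beta$ either equals $P$ or does not extend $\rho$.
- $\rho1^\infty$ contains $y_\rho\notin L$.
- $U$ is abandoned only if it is inexact.

So Lemma 4.3 applies, and $N$ outputs an index for $V$ on a prefix of $V$ extending $\rho^*$. Earlier on $V$ it output the exact index $g$, and after that the index $N(\rho^+)$, which enumerates $y_\rho\notin V$. Hence $N$ is not decisive on $V\in\mathcal L$. ∎

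### 4.4. Completing the Maps

The two stronger forms of monotonicity remain restrictive under every convergence criterion. The arguments are of the same kind as those behind the first two parts of Fact 2.2(iii).

**Proposition 4.6.** *We have $[\mathbf{Ex}]\not\subseteq[\mathbf{Mon\,Bc}^*]$ and $[\mathbf{Mon\,Ex}]\not\subseteq[\mathbf{SMon\,Bc}^*]$.*

*Proof.* The collection of all finite and all cofinite sets is $\mathbf{Ex}$-learned by conjecturing that the last bit repeats forever. Any $\mathbf{Bc}^*$-learner for it conjectures a cofinite set on some $1^s$, and a finite set on some $1^s0^t$. It is therefore not monotonic on $1^s0^t1^\infty$.

The same two conjectures show that $\{\mathbb N\}\cup\{[0,s)\mid s\in\mathbb N\}$ is not in $[\mathbf{SMon\,Bc}^*]$. This collection is learned monotonically by conjecturing $\mathbb N$ until the first zero appears, and the positive data thereafter. ∎

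**Theorem 4.7.** *Let $b\in\mathbb N_{>0}\cup\{*\}$, and let each restriction $\delta$ stand for $[\delta\,\mathbf{Ex}^a_b]$.*

*(i) If $a=0$, then $\mathbf{SMon}\subsetneq\mathbf{Caut}\subsetneq\mathbf T$ and $\mathbf{SMon}\subsetneq\mathbf{Mon}\subsetneq\mathbf T$. The other six restrictions equal $\mathbf T$.*

*(ii) If $1\le a<\infty$, then*
$$\mathbf{Conv}\subsetneq\mathbf{SDec}=\mathbf{SNU}\subsetneq\mathbf{Dec}\subseteq\mathbf{NU}\subsetneq\mathbf{WMon}=\mathbf T,$$
$$\mathbf{SMon}\subsetneq\mathbf{Dec},\qquad\mathbf{SMon}\subsetneq\mathbf{Caut}\subsetneq\mathbf T,\qquad\mathbf{SMon}\subsetneq\mathbf{Mon}\subsetneq\mathbf T.$$
*Here $\mathbf{Dec}=\mathbf{NU}$ if and only if $a=1$.*

*(iii) If $a=*$, then $\mathbf{SMon}\subsetneq\mathbf{Mon}\subsetneq\mathbf T$. The other seven restrictions equal $\mathbf T$.*

*In each case, the only inclusions that hold are those obtained from the stated ones by transitivity.*

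*Proof.* Note that $[\delta\,\mathbf{Ex}^a]\subseteq[\delta\,\mathbf{Ex}^a_b]\subseteq[\delta\,\mathbf{Ex}^a_*]$. Part (i) follows from Proposition 3.2 and Fact 2.2. Part (iii) follows from Propositions 3.2, 3.3 and 4.6.

The inclusions in (ii) come from the implications in Section 2.1 and from Propositions 3.2 and 3.5. Proposition 4.4 gives
$$\mathbf{SDec}\not\subseteq\mathbf{Conv},\qquad\mathbf{Conv},\mathbf{Mon}\not\subseteq\mathbf{Caut},\qquad\mathbf{SMon}\not\subseteq\mathbf{SNU},\qquad\mathbf{Caut},\mathbf{Mon}\not\subseteq\mathbf{NU}.$$
Propositions 3.3 and 4.6 give $\mathbf{Conv},\mathbf{Caut}\not\subseteq\mathbf{Mon}$. Proposition 4.5 gives $\mathbf{NU}\not\subseteq\mathbf{Dec}$ for $a\ge2$. Any further inclusion would contradict one of these by transitivity. ∎

## 5. Behaviorally Correct Learning

### 5.1. Decisive Learning without Anomalies

**Proposition 5.1.** *We have $[\mathbf{Bc}]=[\mathbf{Dec\,WMon\,Bc}]$.*

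*Proof.* Let $M$ be a total learner. Put $V_\sigma=\sigma*W_{M(\sigma)}$, with $\mathrm{pos}(\sigma)$ enumerated at once. A *node* is a string ending in $1$. For each node $\sigma$ we enumerate a set $G_\sigma$, starting from $\mathrm{pos}(\sigma)$.

*Construction.* A node may hold a *claim* $(\pi,p)$, consisting of a string and a number. A node $\sigma$ *restrains* a longer node $\tau\sqsupseteq\sigma$ if currently $\tau\sqsubseteq G_\sigma$. It also does so if it holds a claim $(\pi,p)$ such that $\tau$ is comparable with $\pi$ and $|\tau|\le p$. A restrained node immediately loses its own claim.

At stage $u$ we visit one node $\sigma$, so that each node is visited infinitely often. If $\sigma$ is restrained, nothing happens. Otherwise we proceed as follows.

- Suppose $\sigma$ has no claim, or its claim has $\pi\not\sqsubseteq V^u_\sigma$. Give it a new claim with $\pi=V^u_\sigma[|\sigma|+k]$, where $k$ counts its earlier moves. Choose $p$ above $|\pi|$ and above all numbers used in moves so far.
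- Otherwise let $A=V_\sigma^u\cap[0,p)$. If $G_\tau\subseteq A$ for all nodes $\tau$ with $\sigma\sqsubseteq\tau\sqsubseteq A$, then $\sigma$ *moves*: it enlarges all these $G_\tau$ to $A$ and gives up its claim.

At every stage, and therefore in the limit, all nodes satisfy
$$\sigma\sqsubseteq G_\sigma,\qquad\qquad\sigma\sqsubseteq\tau\sqsubseteq G_\sigma\ \Rightarrow\ G_\tau=G_\sigma.\tag{3}$$
Indeed, a move could destroy the implication only by involving $\tau$ but not $\sigma$. The moving node would then properly extend $\sigma$ and be a prefix of $\tau$, so $\sigma$ would restrain it. Note also that a node which moves infinitely often has $G_\sigma=V_\sigma$.

*If $M$ $\mathbf{Bc}$-learns an infinite $L$, then $G_\sigma=L$ for some node $\sigma\sqsubseteq L$.* Suppose not. In this part we consider only nodes that are prefixes of $L$.

We first show by induction that the set of nodes restrained by $\sigma$ is eventually constant and finite. For restraint through $G_\sigma$, this follows from $G_\sigma\ne L$. By induction, $\sigma$ is eventually always restrained or eventually never restrained. In the first case it eventually has no claim. In the second case, if it moves finitely often, its claim stabilizes. If it moves infinitely often, its strings $\pi$ converge to $V_\sigma=G_\sigma\neq L$. Its late claims then restrain only nodes that are already restrained through $G_\sigma$.

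Infinitely many nodes are eventually never restrained. Otherwise almost every node $\tau$ would satisfy $\tau\sqsubseteq G_\sigma$ for some shorter node $\sigma$. By (3), $G_\tau$ would be eventually constant along $L$, and hence equal to $L$.

Only finitely many nodes $\sigma$ have $V_\sigma\ne L$. The moves of each involve only finitely many nodes of $L$, because its finite sets $A$ are either finite in number or converge to $V_\sigma$. So almost all nodes $\tau$ have $V_\tau=L$ and $G_\tau\subseteq L$.

Choose a node $\sigma$ beyond these exceptions that is eventually never restrained. Since $G_\sigma\ne L=V_\sigma$, it moves finitely often. So it has a permanent claim $(\pi,p)$, and $\pi\sqsubseteq L$.

After this claim is made, no $G_\tau$ with $\sigma\sqsubseteq\tau\sqsubseteq L[p]$ changes. A change made by a node shorter than $\sigma$ would restrain $\sigma$, and the longer nodes that could make one are restrained by the claim. These sets therefore stay inside $L\cap[0,p)$. Once $V^u_\sigma[p]=L[p]$, the node $\sigma$ moves at its next visit, a contradiction.

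*The new learner.* On an input $\eta$ without ones, conjecture $\emptyset$. Otherwise let $\sigma$ be the longest node that is a prefix of $\eta$. Conjecture $G_\sigma$, unless $G_\sigma^{|\eta|}$ meets $\mathrm{neg}(\eta)$. In that case conjecture $\mathrm{pos}(\eta)$.

This learner $\mathbf{Bc}$-learns every finite language. By (3) and the preceding part, it also learns every infinite language that $M$ learns.

Let $H_t$ be its conjecture on $L[t]$. By (3),
$$r\le t\ \text{ and }\ L[t]\sqsubseteq H_r\quad\Rightarrow\quad H_r=H_{r+1}=\dots=H_t.\tag{4}$$
This gives $\mathbf{WMon}$. Now suppose $H_r=H_t$ with $r<t$, and let $\sigma$ be the longest node in $L[t]$. If there is none, all conjectures so far are $\emptyset$. If $r<|\sigma|$, then $\sigma\sqsubseteq H_t=H_r$, and by (4) the conjecture is constant from $r$ to $|\sigma|$. Between $|\sigma|$ and $t$ it changes at most once. So it is constant from $r$ to $t$, which gives $\mathbf{Dec}$. ∎

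### 5.2. A Bounded Number of Anomalies

Let $1\le a<\infty$. A *frame* is a pair $(B,A)$ of disjoint decidable sets with $A$ infinite. Its languages are the $L$ with $B\subseteq L\subseteq B\cup A$.

**Lemma 5.2.** *From a frame and a total learner $N$, one can compute a learner $M$ with the following property. Suppose $N$ $\mathbf{Bc}^*$-learns every language of the frame that $M$ $\mathbf{Bc}^a$-learns. Then the frame has a language $L$ such that:*

*(i) $M$ $\mathbf{Bc}^a$-learns all finite variants of $L$ in the frame;*

*(ii) there are arbitrarily long prefixes $\tau\sqsubseteq\tau'\sqsubseteq\tau''$ of $L$, together with a set $E\subseteq A\setminus L$ of $a$ numbers $\ge|\tau''|$ and a number $y\notin L\cup E$, such that*
$$E\subseteq W_{N(\tau)}\cap W_{N(\tau'')}\quad\text{and}\quad y\in W_{N(\tau')}.$$

*Proof.* Renumber $A$ increasingly as $\mathbb N$, supply the bits outside $A$ to $N$, and restrict its hypotheses to $A$. This reduces the claim to the frame $(\emptyset,\mathbb N)$.

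We define strings $\sigma_n$, starting with the empty string. Given $\sigma_n$, put $C=\sigma_n*2\mathbb N$. For odd $l\ge|\sigma_n|$, let $Q_l=C[l]1^\infty$. Let $m_l$ be the least $m$ for which there are $t$ and an odd $y$ with
$$l<t\le y<m\quad\text{and}\quad y\in W^m_{N(Q_l[t])}.$$
If there is none, let $m_l=\infty$. For finite $m_l$, fix such $t$ and $y$, and put $R_l=(C\cup[l,m_l))\setminus\{y\}$.

Now search for the least $u$ for which there are an odd $l\ge|\sigma_n|$, some $t'\ge m_l$ and a set $E$ of $a$ even numbers in $[t',u)$ with
$$E\subseteq W^u_{N(C[l])}\cap W^u_{N(R_l[t'])}.$$
If the search succeeds, put $\sigma_{n+1}=(R_l\setminus E)[u]$. Otherwise read $|\sigma_{n+1}|$ as $\infty$. Let $L$ be the r.e. union of the sets $\mathrm{pos}(\sigma_n)$ over all $\sigma_n$ that are defined.

On an input $\eta$ of length $s$, the learner $M$ computes the $n$ with $|\sigma_n|\le s<|\sigma_{n+1}|$. If $\mathrm{pos}(\eta)$ has a least odd element $l\ge|\sigma_n|$ and $s<m_l$, it puts $J=[s,m_l)$. Otherwise it puts $J=2\mathbb N\cap[s,|\sigma_{n+1}|)$. It conjectures $\eta*(L\cup J)$. This is effective, because the relations $x<m_l$ and $x<|\sigma_{n+1}|$ are decidable.

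Suppose the search for $\sigma_{n+1}$ fails. Then $M$ $\mathbf{Bc}$-learns $C$, each $Q_l$ with $m_l=\infty$, and each $R_l$. Choose $l$ with $W_{N(C[l])}=^*C$. If $m_l$ were infinite, $N$ would learn $Q_l$, and this would make $m_l$ finite. So $R_l$ exists, and $W_{N(R_l[t'])}=^*R_l$ for some $t'\ge m_l$. Both hypotheses contain almost all even numbers, so the search succeeds after all.

Thus all $\sigma_n$ exist. For each $n$, the prefixes $C[l]$, $Q_l[t]$ and $R_l[t']$ witness (ii). On a finite variant of $L$, for large $n$, any $l$ that $M$ finds is the one used for $\sigma_{n+1}$. The errors of $M$ then form the set $J\setminus L$, which is contained in $\{y\}$ or in $E$. This proves (i). ∎

**Proposition 5.3.** *For $1\le a<\infty$, none of $\mathbf{NU}$, $\mathbf{WMon}$ and $\mathbf{Caut}$ is free for $\mathbf{Bc}^a$.*

*Proof.* In each case we define a learner that first reads $0^e1$ and treats $e$ as a program for $N$. We assume that a total $N$ $\mathbf{Bc}^a$-learns everything this learner does, and let $e$ be a program for $N$. For sufficiently long prefixes in Lemma 5.2(ii), the set $E$ uses up all the anomalies. Hence
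$$W_{N(\tau)}=W_{N(\tau'')}=L\cup E,\qquad y\in W_{N(\tau')},\qquad E\not\subseteq W_{N(\tau')}.\tag{5}$$

For $\mathbf{NU}$ and $\mathbf{WMon}$, follow the learner of Lemma 5.2 for the frame $(\{e\},\{x\mid x>e\})$. By (5), $N$ violates $\mathbf{NU}$ on $L\cup E$. Since $\tau'\sqsubseteq L\cup E$, it violates $\mathbf{WMon}$ on $L$.

For $\mathbf{Caut}$, first follow the learner for the frame with $B=\{e\}\cup\{x>e\mid x\text{ even}\}$ and $A=\{x>e\mid x\text{ odd}\}$. If an even $x>e$ is labeled $0$, take the first such $x$ and let $\rho$ be the input up to and including it. From then on follow the learner for the frame $(\mathrm{pos}(\rho),\{x'>x\mid x'\text{ even}\})$.

In the first frame, (5) gives $\tau\sqsupseteq0^e1$ with $W_{N(\tau)}\supseteq\mathrm{pos}(\tau)\cup B$. Extend $\tau$ by zeros up to and including the next even position $x$, and call the result $\rho$. In the second frame for this $\rho$, (5) gives a later hypothesis contained in $\mathrm{pos}(\tau)\cup\{x'>x\mid x'\text{ even}\}$. This is a proper subset of $W_{N(\tau)}$, as it omits $x$. ∎

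**Theorem 5.4.** *Let each restriction $\delta$ stand for $[\delta\,\mathbf{Bc}^a]$.*

*(i) If $a=0$, then*
$$\mathbf{Conv}=\mathbf{SDec}=\mathbf{SNU}=[\mathbf{Ex}]\subsetneq\mathbf{Dec}=\mathbf{NU}=\mathbf{WMon}=\mathbf T,$$
*and $\mathbf{SMon}\subsetneq\mathbf{Caut}\subsetneq\mathbf T$ and $\mathbf{SMon}\subsetneq\mathbf{Mon}\subsetneq\mathbf T$. No inclusions hold beyond those obtained by transitivity.*

*(ii) If $1\le a<\infty$, each of the nine restrictions is properly contained in $\mathbf T$.*

*(iii) If $a=*$, the relations are those of Theorem 4.7(iii).*

*Proof.* A strongly non-U-shaped $\mathbf{Bc}$-learner converges syntactically. So (i) follows from Fact 2.2 and Proposition 5.1. Every restriction implies one of $\mathbf{NU}$, $\mathbf{WMon}$, $\mathbf{Caut}$ and $\mathbf{Mon}$, so (ii) follows from Propositions 4.6 and 5.3. Part (iii) follows from Propositions 3.3 and 4.6. ∎

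## 6. Further Research

We have not determined the relations among the nine restrictions for $\mathbf{Bc}^a$ with $1\le a<\infty$. The collections of Sections 4.2 and 4.3 were built against learners that use finitely many indices, so other witnesses are needed there.

Our maps compare single restrictions under a common convergence criterion. It remains to classify conjunctions of restrictions, and to compare restrictions across different values of $a$ and $b$. Propositions 3.2, 3.3 and 3.5 provide some relations of this kind.

## References

[AKS18] M. Aschenbach, T. Kötzing, K. Seidel. Learning from informant: relations between learning success criteria. arXiv:1801.10502, 2018.

[BB75] L. Blum, M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28, 1975.

[BCM+08] G. Baliga, J. Case, W. Merkle, F. Stephan, R. Wiehagen. When unlearning helps. *Information and Computation* 206, 2008.

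[Cas99] J. Case. The power of vacillation in language learning. *SIAM Journal on Computing* 28, 1999.

[CK10] J. Case, T. Kötzing. Strongly non-U-shaped learning results by general techniques. *Proceedings of COLT*, 2010.

[CL82] J. Case, C. Lynes. Machine inductive inference and language identification. *Proceedings of ICALP*, 1982.

[CS83] J. Case, C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science* 25, 1983.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.

[KKS20] A. Khazraei, T. Kötzing, K. Seidel. Learning half-spaces and other concept classes in the limit with iterative learners. arXiv:2010.03227, 2020.

[KP16] T. Kötzing, R. Palenta. A map of update constraints in inductive inference. *Theoretical Computer Science* 650, 2016.

[LGZ05] S. Lange, G. Grieser, T. Zeugmann. Inductive inference of approximations for recursive concepts. *Theoretical Computer Science* 348, 2005.

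[Moh25] N. Mohrin. Behaviorally correct learning from informants. Bachelor's thesis, University of Potsdam, 2022; arXiv:2503.17572, 2025.
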